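# The Price of Mixing for Non-Convex Markov Chain Descent on Data Federation

Claude

*Autonomous unpublished manuscript*

## Abstract

A spectral gap is enough to average a fixed function along a stationary Markov chain. Guarantees for non-convex optimization along a chain use the mixing time instead, which can be arbitrarily larger. We show that this difference is unavoidable, and we determine its cost.

Suppose a model walks over a network of $n$ nodes in search of an $\varepsilon$-stationary point. Let $m=L\Delta/\varepsilon^2$ and $s=\sigma^2/\varepsilon^2$, where $L$ is the smoothness, $\Delta$ the initial suboptimality and $\sigma^2$ the variance. On every bounded-degree expander, the optimal number of steps is
$$\Theta\Big(ms+\frac{m\ln n}{\ln(e+(\ln n)/s)}\Big),$$
provided $s\gtrsim1$ and $m\gtrsim\ln(e+(\ln n)/s)$. Over all networks with a fixed spectral gap, it is $s\,e^{\Theta(m)}$. Hence the best rate that a spectral gap alone can guarantee for the squared gradient norm is $\Theta(1/\ln T)$, compared with $\Theta(1/\sqrt T)$ for independent data. For convex local losses, polynomially many steps suffice regardless of $n$. The lower bound holds for all randomized algorithms.

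**Keywords:** Markov chain, Spectral gap, Non-convex optimization, Data federation, Lower bound.

## 1 Introduction

Stochastic gradient descent is optimal for smooth non-convex problems with independent samples. It finds an $\varepsilon$-stationary point with $O(m+ms)$ stochastic gradients, and no method needs fewer in the worst case [3].

In decentralized learning and Markov chain Monte Carlo, the samples come from a chain. Two time scales then appear: the relaxation time $1/\gamma$, where $\gamma$ is the spectral gap, and the mixing time $\tau$. On $n$ states they can differ by a factor $\ln n$. For a stationary chain, the first controls the average of a fixed function [2, 11]. Convergence bounds for general non-convex losses use the second, or related constants that grow with $n$ [4, 7, 9, 19, 20]. To our knowledge, two questions have remained open. First, does a spectral gap alone give a polynomial, dimension-free bound? Second, if mixing is needed, how many times must the chain mix?

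This paper answers both. We start from the key step in the analysis of MarchOn [20], which goes back to [8, 19]. That step replaces the current model by a lagged one, which is nearly independent of the current node, and pays for the replacement through smoothness. We extrapolate the lagged model by exact gradient descent, so that one lag supports logarithmically many full updates. Our main result is the converse: on an expander, no algorithm gains more from one lag. A spectral gap alone therefore gives only an exponential bound.

## 2 Related Work

### 2.1 Markov Chain Gradient Descent

Duchi et al. analyze mirror descent with ergodic data [8], and Sun et al. treat non-convex losses [19]. Zhao studies a model that walks over a data federation, with randomness at both the node level and the instance level [20]. We adopt that setting. Its analysis uses a lag of order at least $\ln n$ and does not consider whether the lag is necessary.

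Dorfman and Levy [7], Even [9] and Beznosikov et al. [4] obtain complexities nearly linear in the mixing time. The recent variance-reduced method of Peng is also analyzed through the mixing time [16]. The lower bounds in [4, 8, 18] use data that stay frozen for about $\tau$ steps, so they do not distinguish $\tau$ from $1/\gamma$. The hitting-time results in [9, 17] concern finite sums without a variance bound.

**Table 1.** Steps needed for non-convex loss on a bounded-degree expander, where $1/\gamma\asymp1$ and $\tau\asymp\ln n$. Here $\Lambda=\ln(e+(\ln n)/s)$. The cited upper bounds use their own noise assumptions.

| Source | Upper bound | Lower bound | Bound free of $n$ |
|---|---|---|---|
| Even [9] | $\tilde O(\tau m+\tau ms+s^2)$ | None for this class | None |
| Beznosikov et al. [4] | $\tilde O(\tau m+\tau ms)$ | None for this class | None |
| Arjevani et al. [3] | None | $\Omega(ms)$ | $\Omega(ms)$ |
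| **This paper** | $O(ms+m\tau/\Lambda)$ | $\Omega(ms+m\tau/\Lambda)$ | $s\,e^{\Theta(m)}$ |

### 2.2 Lower Bound Techniques

Chained hard functions hidden by a random rotation and a soft projection come from Carmon et al. [6]. Bernoulli oracles and smoothed progress indicators come from Arjevani et al. [3]. Tracing an estimate back to its samples is the idea behind fingerprinting lower bounds [5, 14].

Our hard instance also uses hyperbolic space. Its Hilbert embedding is due to Faraut and Harzallah [10], and our smoothing is of Lasry–Lions type [15]. Hamilton and Moitra use hyperbolic volume growth to obstruct acceleration with noisy gradients [12]. The sensitivity of gradient iterates to noise is studied in [1, 13]. Our contribution is to build from these tools a Euclidean loss that forces any algorithm to amplify the traces of its recent samples.

## 3 Markov Chain Descent With Pauses

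### 3.1 Problem Settings

The network has node set $\mathcal V$, with $|\mathcal V|=n$, and transition matrix $P$. Two nodes are adjacent if the walk can move between them in either direction. The objective is
$$f(x)=\frac1n\sum_{v\in\mathcal V}f_v(x),\qquad x\in\mathbb R^D .$$
At step $t$ the walk is at $v_t$. The algorithm chooses one point $x_t$ and receives $g_{v_t}(x_t;a_t)$, where $a_t$ is a fresh local sample. After $T$ steps it outputs $\hat x$. It may be randomized, have unlimited memory and know $P$. We use the following notation.

- $\gamma=1-\|P-\frac1n\mathbf 1\mathbf 1^\top\|_2$ is the spectral gap.
- $\tau$ is the least $t$ for which all entries of $P^t$ are at most $2/n$. It satisfies $\tau\le\lceil(\ln n)/\gamma\rceil$.
- $m=L\Delta/\varepsilon^2$ and $s=\sigma^2/\varepsilon^2$. Both are assumed to be at least $1$.
- $c$ and $C$ are positive absolute constants, unless stated otherwise, and may change from line to line.

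### 3.2 Algorithm

**Algorithm 1.** Descent with pauses.

**Input:** the number of epochs $E$, updates per epoch $K$, and batch size $b$.

1. Set $x=0$.
2. For each of the $E$ epochs:
   - Unless this is the first epoch, walk $\tau$ steps without updating.
   - Repeat $K$ times: query $x$ at the next $b$ steps, average the answers to get $g$, and set $x\leftarrow x-g/L$.
3. Return one of the $EK$ query points, chosen uniformly.

For $K=1$ this is minibatch descent with a burn-in before each batch. A larger $K$ saves pauses but requires larger batches.

## 4 Theoretical Analysis

### 4.1 Assumptions

**Assumption 1 (Markov chain).** $P$ is doubly stochastic, $\gamma>0$, and $v_1$ is uniform.

**Assumption 2 (Smoothness).** Each $f_v$ is $L$-smooth, meaning that $\nabla f_v$ is $L$-Lipschitz. Also $f(0)-\inf f\le\Delta$.

**Assumption 3 (Bounded variance).** For all $x$ and $v$, we have $\mathbb E_a\,g_v(x;a)=\nabla f_v(x)$ and
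$$\mathbb E_a\|g_v(x;a)-\nabla f_v(x)\|^2\le\sigma^2,\qquad \frac1n\sum_{v}\|\nabla f_v(x)-\nabla f(x)\|^2\le\sigma^2 .$$

Let $T^*(P)$ be the least $T$ such that, in every dimension, some algorithm achieves $\mathbb E\|\nabla f(\hat x)\|^2\le\varepsilon^2$ on all instances satisfying these assumptions.

### 4.2 Convergence Rate

**Theorem 1 (Connection between convergence and lag).** Algorithm 1 takes $EKb+(E-1)\tau$ steps and satisfies
$$\mathbb E\|\nabla f(\hat x)\|^2\le\frac{2L\Delta}{EK}+\frac{9A_K^2\sigma^2}{\gamma b}.$$
Here $A_K=2^K$ in general, and $A_K=2K$ if every $f_v$ is convex.

#### 4.2.1 Upper Bound for Convex Loss

**Corollary 1.** If every $f_v$ is convex, then $O(m^3s/\gamma)$ steps suffice, whatever the mixing time.

We do not claim that this exponent is optimal. The corollary shows that the exponential lower bound below is caused by non-convexity.

#### 4.2.2 Upper Bound for Non-convex Loss

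**Corollary 2.** Every network satisfies
$$T^*(P)\le C\min\Big\{\frac s\gamma\,e^{Cm},\ \ \frac{ms}{\gamma}+\frac{m\tau}{\ln(e+\gamma\tau/s)}\Big\}.$$

#### 4.2.3 Lower Bound for Non-convex Loss

**Theorem 2 (Mixing is necessary).** Let $r\ge k\ge2$ and $\rho\ge1$ be integers. Suppose that every ball of radius $\rho$ in the network has at most $n/(72k^4)$ nodes, and that $1-P_{vv}\le\rho/r$ for all $v$. If $s\ge Cr/k$ and $m\ge C\ln k$, then
$$T^*(P)\ge\frac{c\,m\,r}{\ln k}.$$

**Corollary 3 (Every expander).** Suppose the network has degree at most $d_0$ and gap at least $\gamma_0$. Put $\Lambda=\ln(e+(\ln n)/s)$. If $s\ge C$ and $m\ge C\Lambda$, then
$$T^*(P)=\Theta\Big(ms+\frac{m\ln n}{\Lambda}\Big).$$
The constants here depend only on $d_0$ and $\gamma_0$.

**Corollary 4 (Spectral gap alone).** Fix $\gamma_0\in(0,1)$. If $s,m\ge C$, then
$$c\,s\,e^{cm}\le\sup_{P:\ \gamma\ge\gamma_0}T^*(P)\le\frac{C s}{\gamma_0}\,e^{Cm}.$$

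**Remark 1.** Fix $L,\Delta,\sigma,\gamma_0$ and let $T\to\infty$. By Corollary 4, the best guarantee on $\mathbb E\|\nabla f(\hat x)\|^2$ that is independent of $n$ and $D$ is $\Theta(L\Delta/\ln T)$.

**Remark 2 (Plan of the proof).** The hard instance is a sequence of stages, each costing $O(\ln k)$ in function value. In each stage the algorithm estimates a direction from noisy hints held by the nodes. It must then follow its estimate to depth $\Theta(\ln k)$ in a copy of hyperbolic space, which magnifies the estimation error. Nearby nodes recognize their neighbours' noise in the query and withhold the entrance to the next stage. Distant nodes reveal it, so the average loss still has a large gradient there.

## 5 Conclusion

For smooth non-convex losses, the relaxation time can replace the mixing time in the variance term, but not in the optimization term. The resulting complexity is tight up to constants on every bounded-degree expander. Without a bound on the size of the network, the optimal rate is logarithmic.

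There are some limitations. The hard instance has very large dimension. As in the bounded-variance model of [3], its stochastic gradients are not required to be gradients of smooth sample losses. We have also not matched the dependence on $\gamma$ as $\gamma\to0$.

## Appendix

### A.1 Proof of Theorem 1

Fix an epoch, and condition on the history up to the end of the previous epoch. Let $x_0,\dots,x_K$ be the iterates of this epoch. Define
$$x_0^\circ=x_0,\qquad x^\circ_{i+1}=x_i^\circ-\nabla f(x_i^\circ)/L.$$
These points are determined by the history. After the pause, the conditional law of the epoch's nodes is at most twice their stationary law.

Let $f^i$ be the average of the local losses in batch $i$, and let $g_i$ be the average answer. Put
$$\xi_i=\big(\nabla f^i(x_i^\circ)-\nabla f(x_i^\circ)\big)+\big(g_i-\nabla f^i(x_i)\big).$$
Under stationarity, two terms of the first average at distance $t$ have expected inner product at most $(1-\gamma)^t\sigma^2$. So the first bracket has conditional second moment at most $4\sigma^2/(\gamma b)$. The second bracket averages martingale differences and has second moment at most $\sigma^2/b$. Hence $\|\xi_i\|_{L^2}\le\nu:=3\sigma/\sqrt{\gamma b}$.

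The map $x\mapsto x-\nabla f^i(x)/L$ is $\lambda$-Lipschitz, with $\lambda=2$ in general and $\lambda=1$ for convex losses. Thus $e_i=\|x_i-x_i^\circ\|_{L^2}$ satisfies $e_0=0$ and $e_{i+1}\le\lambda e_i+\nu/L$. For $i<K$, smoothness gives
$$\|g_i-\nabla f(x_i)\|_{L^2}\le\nu+2Le_i\le\nu\Big(1+2\sum_{l=0}^{i-1}\lambda^l\Big)\le A_K\nu .$$
Smoothness also gives
$$\|\nabla f(x_i)\|^2\le2L\big(f(x_i)-f(x_{i+1})\big)+\|g_i-\nabla f(x_i)\|^2.$$
Take expectations and average over all $EK$ updates. ∎

### A.2 Proof of Theorem 2

We build an instance at unit scale and rescale it at the end. Lemmas 1–5 are in Section A.4. Put
$$\alpha=10^{-3},\qquad \zeta=\frac1{6k^2},\qquad H=2\ln\frac{10}\zeta .$$
Thus $H>10$ and $H\asymp\ln k$. The number of stages $M$ and the dimensions $d>n$ and $D$ are chosen later.

**Step 1: one stage.** For $y\in\mathbb R^d$, write $y_0=\sqrt{1+\|y\|^2}$ and $\bar y=y/y_0$. The hyperbolic metric on $\mathbb R^d$ is given by
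$$\cosh\operatorname{dist}(y,z)=y_0z_0-\langle y,z\rangle.$$
The ball $\Omega=\{y:y_0\le e^H\}$ is compact and geodesically convex.

In the Hilbert space $\mathcal H=\bigoplus_{i\ge1}(\mathbb R^d)^{\otimes i}$, define $p(y)=\bigoplus_{i\ge1}(2i)^{-1/2}\bar y^{\otimes i}$. Summing the series gives
$$\langle p(y),p(z)\rangle=-\tfrac12\ln(1-\langle\bar y,\bar z\rangle),\quad \|p(y)\|^2=\ln y_0,\quad \|p(y)-p(z)\|^2=\ln\cosh\operatorname{dist}(y,z).\tag{1}$$
In particular, $p$ is 1-Lipschitz for the hyperbolic metric. For $\|u\|\le2$, let
$$h_u(y)=\tfrac12y_0-\langle u,y\rangle,\qquad \phi_u(y)=\ln\big(1+(h_u(y)_+)^2\big)-\ln y_0 .$$
For a probability measure $\mu$ on $\Omega$, write $q_\mu=\int p\,d\mu$. For $x\in\mathcal H$, define
$$G_u(x)=\max_\mu\Big\{\langle x,q_\mu\rangle-\tfrac12\|q_\mu\|^2-\int\big(\tfrac12\|p\|^2+\alpha\phi_u\big)d\mu\Big\}.\tag{2}$$
The *deep set* is $\Omega_u=\{y:y_0=e^H,\ h_u(y)\le2\}$. Its points satisfy $\langle u,\bar y\rangle\ge\frac12-2e^{-H}\ge\frac13$.

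By compactness, there is a finite-dimensional subspace $\mathcal E\subset\mathcal H$ within distance $\alpha/80$ of every point of $p(\Omega)$. In the rest of this proof, functions on $\mathcal H$ are restricted to $\mathcal E$. This changes $\nabla G_u$ by at most $\alpha/80$, because $\nabla G_u=q_\mu$ for a maximizer $\mu$ (Lemma 2).

**Step 2: the local losses.** Independently for each $j\le M$, draw a uniformly random orthonormal system $u_j,(e_{j,v})_{v\in\mathcal V}$ in $\mathbb R^d$.

Say that a node $v'$ *traces* $y$ in stage $j$ if $|\langle e_{j,v'},\bar y\rangle|>\zeta$. Let $\Omega_{j,v}$ consist of the points of $\Omega_{u_j}$ traced by no node within network distance $\rho$ of $v$. By Bessel's inequality, at most $\zeta^{-2}=36k^4$ nodes trace any given point. The assumption on balls therefore gives
$$\text{every }y\in\Omega_{u_j}\text{ belongs to }\Omega_{j,v}\text{ for at least }n/2\text{ nodes }v.\tag{3}$$
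Let $\chi_{j,v}$ be the bump function of Lemma 5 for the set $2p(\Omega_{j,v})$, and let $\bar\chi_j=\frac1n\sum_v\chi_{j,v}$.

Choose an absolute constant $\kappa>0$ with $\kappa/2+32\kappa C_0\le\alpha/80$, where $C_0$ is the constant of Lemma 5. Fix three scalar functions:

- $\psi(t)=\int_0^t\min\{1,z_+\}\,dz$.
- A smooth nondecreasing $\Gamma$, equal to $0$ on $(-\infty,\kappa]$ and to $1$ on $[2\kappa,\infty)$.
- A smooth nonincreasing $\beta$, equal to $1$ on $(-\infty,\frac18]$ and to $0$ on $[\frac14,\infty)$.

For $\omega=(x_1,w_1,\dots,x_M,w_M)\in(\mathcal E\times\mathbb R)^M$, set $w_0=1$ and
$$\beta_j(\omega)=\beta\Big(\frac4{\kappa^2}\sum_{i\ge j}(w_i-\kappa/4)_+^2\Big).$$
Define
$$\begin{aligned}\Phi_v(\omega)=\sum_{j=1}^M\Big[\,&\psi\big(G_{u_j}(x_j)+3\Gamma(w_{j-1})-1\big)\\&+8\kappa\,\Gamma(w_{j-1})(2+\arctan w_j)\Big(\bar\chi_j(x_j)+\beta_j(\omega)(\chi_{j,v}-\bar\chi_j)(x_j)\Big)\Big].\end{aligned}$$
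We call the two summands the $j$-th *body* and the $j$-th *link*. In the average $\Phi=\frac1n\sum_v\Phi_v$, the terms containing $\beta_j$ cancel.

Each body is $C$-smooth. Indeed, the factor $\psi'$ varies only where $G_{u_j}\le2$, and there $\|\nabla G_{u_j}\|^2\le6$ by Lemma 2. Each factor of a link is bounded by $C$, is $C$-Lipschitz and is $C$-smooth. Each variable occurs in at most three summands of $\Phi$.

The term containing $\beta_j$ is supported in $\{w_{j-1}\ge\kappa,\ \max_{i\ge j}w_i\le\kappa/2\}$, and these closed sets are pairwise disjoint. Consequently,
$$\Phi_v\text{ is }C\text{-smooth},\qquad\|\nabla\Phi_v-\nabla\Phi\|\le C,\qquad\|\nabla\Phi_v\|\le C_1\sqrt{MH},\tag{4}$$
where $C_1$ is absolute.

Let $R=2C_1\sqrt{MH}+2$. Take a smooth radial map $\Pi$ on $\mathbb R^D$ that is the identity on the ball of radius $R$ and satisfies $\|\Pi(X)\|\le\min\{\|X\|,2R\}$. It can be chosen so that its Jacobian has norm at most $1$ and is $(C/R)$-Lipschitz. Let $U$ be an independent, uniformly random linear isometry from $(\mathcal E\times\mathbb R)^M$ into $\mathbb R^D$. The local losses are
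$$f_v(X)=\tfrac14\|X\|^2-\Phi_v(\omega),\qquad \omega=U^\top\Pi(X).$$
By (4), each $f_v$ is $L_0$-smooth for an absolute $L_0$, and $\|\nabla f_v-\nabla f\|\le C$. Lemma 2 gives $0\le\Phi(\omega)\le\frac14\|\omega\|^2+MH$. Hence $f(0)-\inf f\le MH$.

**Step 3: a stationary point completes every stage.** We claim that
$$\|\nabla f(X)\|\le\kappa/2\quad\Longrightarrow\quad w_M\ge2\kappa.\tag{5}$$
If $\|X\|\ge R$, then $\|\nabla f(X)\|\ge1$ by (4). So assume $\|X\|<R$. The function $F(\omega)=\frac14\|\omega\|^2-\Phi(\omega)$ then has gradient $U^\top\nabla f(X)$, of norm at most $\kappa/2$.

Suppose $w_{j-1}\ge2\kappa$, which holds for $j=1$. Since $G_{u_j}\ge-1$, the $j$-th body has $\psi'=1$. The derivative of $F$ in $x_j$ yields
$$\|x_j/2-\nabla G_{u_j}(x_j)\|\le\kappa/2+32\kappa C_0\le\alpha/80 .$$
The same expression in $\mathcal H$ is at most $\alpha/40$. Lemma 3 now places $x_j$ within $\frac12$ of $2p(y)$ for some $y\in\Omega_{u_j}$. By (3), $\bar\chi_j(x_j)\ge\frac12$.

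The body and averaged link of stage $j+1$ are nondecreasing in $w_j$. Therefore
$$\partial_{w_j}F\le\frac{w_j}2-\frac{4\kappa}{1+w_j^2}.$$
The right side is less than $-\kappa$ whenever $w_j<2\kappa$. Thus $w_j\ge2\kappa$, and (5) follows by induction.

**Step 4: the stochastic gradients.** Consider a query $X$ at node $v$. Let $J$ be the largest $j\le M$ with $\|x_j\|\ge1$ or $w_{j-1}\ge\kappa$. Let $W=W(x_J)$ be the subspace from Lemma 4, and let $Q_W$ denote orthogonal projection onto it. Note that $\dim W\le28R^2$.

Define the *hint* $\tilde u_{j,v}=u_j+e_{j,v}/k$, and put
$$u^{(0)}=Q_Wu_J,\qquad u^{(1)}=Q_Wu_J+Q_{W^\perp}\tilde u_{J,v},\qquad u^{(2)}=u_J .$$
Let $g^{(i)}$ be the gradient of $f_v$ at $X$ after replacing $G_{u_J}$ by $G_{u^{(i)}}$ in the $J$-th body. The vector $u^{(i)}$ is held fixed when differentiating.

A local sample consists of independent coins $B\sim\mathrm{Bernoulli}(k/r)$ and $B'\sim\mathrm{Bernoulli}(1/r)$. The answer is
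$$g_v(X;B,B')=g^{(0)}+\frac rkB\,(g^{(1)}-g^{(0)})+rB'\,(g^{(2)}-g^{(1)}).$$
Its mean is $g^{(2)}=\nabla f_v(X)$.

Each $u^{(i)}-u_J$ is orthogonal to $W$ and has norm at most $1$, so Lemma 4 applies. The replacement can change $\psi'$ only if $G_{u_J}(x_J)\le3$, in which case $\|\nabla G_{u_J}(x_J)\|^2\le8$. It follows that
$$\|g^{(i)}-g^{(2)}\|^2\le C\|u^{(i)}-u_J\|.$$
Thus $\|g^{(1)}-g^{(0)}\|^2\le C$ and $\|g^{(2)}-g^{(1)}\|^2\le C/k$. The variance of the answer is at most $Cr/k$.

**Step 5: phases.** Let $T\le Mr/12$, and regard the output as a query at step $T+1$. Cut time after step $t\le T$ in each of these cases:

- $B'_t=1$.
- $B_t=1$, and the number of such steps so far is a multiple of $k$.
- $v_{t+1}\ne v_t$, and the number of such moves so far is a multiple of $\rho$.

The expected number of cuts is at most $3T/r\le M/4$. With probability at least $3/4$, they divide time into at most $M$ *phases*.

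Fix a walk and coins for which this happens, and fix the algorithm's random bits. In each phase, all nodes are within distance $\rho$ of each other, at most $k$ steps have $B_t=1$, and only the last step can have $B'_t=1$.

During phase $j$, call the coordinates $w_j,x_{j+1},\dots,x_M,w_M$ *hidden*. Define a *censored oracle* by setting the corresponding columns of $U$ to zero and deleting the $j$-th link. Run the algorithm with this oracle. Consider two conditions on a query made in phase $j$ at node $v_t$:

**(a)** Its hidden coordinates, computed with the true $U$, have total norm less than $\kappa/4$.

**(b)** Its block $x_j$ is at distance more than $1$ from $2p(\Omega_{j,v_t})$.

Under (a), all later bodies and links vanish near the query, since $\Gamma=0$ there and $G_u(x)\le\|x\|^2/2$. Also, no $\beta_i$ depends locally on the hidden coordinates, $\beta_j=1$, and censoring does not change $J$. If (b) holds too, the $j$-th link vanishes near the query. The true and censored answers then agree.

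Hence, if all queries of the censored run satisfy both conditions, the two runs coincide. The output then has $|w_M|<\kappa/4$, and (5) gives $\|\nabla f(\hat X)\|>\kappa/2$.

**Step 6: both conditions are likely.** Let $D_0=M(\dim\mathcal E+1)$. A censored query in phase $j$ does not use the hidden columns of $U$. Given the other columns, they form a uniform orthonormal system in the orthogonal complement. The hidden coordinates therefore have expected squared norm at most $4R^2D_0/(D-D_0)$. So the probability that (a) ever fails tends to zero as $D\to\infty$.

For (b), fix a phase $j$. Condition on $U$ and on the vectors of all other stages. Answers before phase $j$ do not involve the vectors of stage $j$.

Let $S$ be the set of nodes at which $B_t=1$ during this phase, so $|S|\le k$. Define the unit vector
$$\xi=\frac{u_j/k-\sum_{v\in S}e_{j,v}}{\sqrt{|S|+k^{-2}}}.$$
It is orthogonal to every hint $\tilde u_{j,v}$ with $v\in S$. Given these hints, it is uniform on the unit sphere of their orthogonal complement. Moreover, $u_j$ is a fixed linear combination of these hints and $\xi$.

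Give these hints to the algorithm. Every answer of the phase, except possibly the last, is then determined by at most $28R^2$ linear measurements of $\xi$.

For each query, let $y'$ be the first point in a fixed enumeration of $\mathbb Q^d$ with $\|x_j-2p(y')\|<2$. Take $y'=0$ if there is none. Add $\langle\bar y',\xi\rangle$ to the measurements. There are at most $N=(T+1)(28R^2+1)$ measurements in total.

Orthonormalize the measurement vectors within the complement of the hints, in the order they are chosen. By rotation invariance, the resulting coordinates of $\xi$ have the same joint law as fixed coordinates of a uniform unit vector. Markov's inequality gives
$$\Pr\big(\text{some query has }|\langle\bar y',\xi\rangle|\ge\zeta/2\big)\le\frac{4N}{\zeta^2(d-k)}.\tag{6}$$

Suppose (b) fails. Then $\|x_j-2p(y)\|\le1$ for some $y\in\Omega_{j,v_t}$. No node of $S$ traces $y$, so
$$\langle\bar y,\xi\rangle\ge\frac{1/(3k)-k\zeta}{k}=\zeta .$$
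Also $\|p(y)-p(y')\|<3/2$, so $\cosh\operatorname{dist}(y,y')<10$ by (1). Therefore
$$\|\bar y-\bar y'\|^2\le2-2\langle\bar y,\bar y'\rangle=\frac{2\cosh\operatorname{dist}(y,y')}{y_0y_0'}\le20e^{-H}<\frac{\zeta^2}4 .$$
Thus the event in (6) occurs.

The quantities $M$, $N$ and $\zeta$ do not depend on $d$. Choose $d$ large, and then $D$ large, so that the total probability of a failure of (a) or (b) is at most $1/8$. These choices do not depend on the algorithm, the walk or the coins.

Overall, $\|\nabla f(\hat X)\|>\kappa/2$ with probability at least $\frac34\cdot\frac78>\frac12$. So some fixed instance has $\mathbb E\|\nabla f(\hat X)\|^2>\kappa^2/8$.

**Step 7: rescaling.** Put $\varepsilon'=\sqrt8\,\varepsilon/\kappa$ and $\ell=L_0\varepsilon'/L$. Replace $f_v(X)$ by $\varepsilon'\ell f_v(X/\ell)$, and scale the oracle accordingly.

The new losses are $L$-smooth. Both variances are at most $C\varepsilon^2r/k\le\sigma^2$. The initial suboptimality is at most $L_0\varepsilon'^2MH/L$, which is at most $\Delta$ for
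$$M=\Big\lfloor\frac{\kappa^2m}{8L_0H}\Big\rfloor .$$
The hypothesis $m\ge C\ln k$ gives $M\ge\max\{1,cm/\ln k\}$. Every algorithm with $T\le Mr/12$ has $\mathbb E\|\nabla f(\hat X)\|^2>\varepsilon^2$ on some such instance. ∎

### A.3 Proofs of the Corollaries

**Corollaries 1 and 2.** For $K\le\lceil4m\rceil$, take $E=\lceil4m/K\rceil$ and $b=\lceil18A_K^2s/\gamma\rceil$. Theorem 1 gives accuracy $\varepsilon^2$ in
$$O\big(mA_K^2s/\gamma+m\tau/K\big)$$
steps. The second term is absent for $K=\lceil4m\rceil$. This choice proves Corollary 1 and the first bound of Corollary 2.

For the second bound, let $K_0=\max\{1,\lfloor\frac13\log_2(\gamma\tau/s)\rfloor\}$ and take $K=\min\{K_0,\lceil4m\rceil\}$. Then use
$$4^K\le\frac{8^{K_0}}{K_0}\le\frac{\max\{8,\gamma\tau/s\}}{K_0},\qquad K_0\asymp\ln(e+\gamma\tau/s).\qquad∎$$

**Corollary 3.** The upper bound follows from Corollary 2, whose proof permits replacing $\gamma$ by $\gamma_0$ and $\tau$ by $\lceil(\ln n)/\gamma_0\rceil$.

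For the lower bound we use the following result of [3]. If $m\ge C$, then in sufficiently high dimension every randomized algorithm needs $cms$ independent, unbiased stochastic gradients of variance $\sigma^2$ to guarantee $\mathbb E\|\nabla f(\hat x)\|\le\varepsilon$ for all $L$-smooth $f$ with initial suboptimality $\Delta$. Giving all nodes the same loss and oracle shows that $T^*(P)\ge cms$.

If $n$ is bounded or $\ln n=O(s)$, this suffices. Otherwise take
$$r=\rho=\Big\lfloor\frac{\ln n}{2\ln(d_0+1)}\Big\rfloor,\qquad k=\max\{2,\lceil Cr/s\rceil\}\le r.$$
Balls of radius $\rho$ have at most $\sqrt n\le n/(72k^4)$ nodes for large $n$. Since $\ln k=O(\Lambda)$, Theorem 2 supplies the second term. ∎

**Corollary 4.** The upper bound is part of Corollary 2. For the lower bound, take $k=\lfloor e^{m/C}\rfloor$ and $r=\rho=\lfloor sk/C\rfloor$. There are arbitrarily large bounded-degree networks with gap at least $\gamma_0$, for example a fixed power of the lazy walk on a family of regular expanders. Apply Theorem 2 to a sufficiently large one. ∎

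### A.4 Useful Lemmas

Derivatives of $\phi_u$ are taken in the hyperbolic metric. We use two standard identities of the hyperboloid model. Functions of the form $\ell_i(y)=a_iy_0+\langle b_i,y\rangle$ satisfy $\ell_i''=\ell_i$ along unit-speed geodesics, and
$$\langle\nabla\ell_1,\nabla\ell_2\rangle=\langle b_1,b_2\rangle-a_1a_2+\ell_1\ell_2.\tag{7}$$

**Lemma 1 (The potential).** For $\|u\|\le2$, the function $\phi_u$ is 2-Lipschitz. For $\|u\|=1$, the following hold.

1. $\frac15\le\|\nabla\phi_u\|\le1$ everywhere.
2. $\phi_u''\ge-3$ almost everywhere along unit-speed geodesics.
3. If $h_u(y)>2$, then the direction $-\nabla\phi_u(y)$ strictly decreases $y_0$.

*Proof.* Write $h=h_u(y)$ and $\theta=2h_+/(1+h_+^2)$. Then $(\theta h-1)^2+\theta^2=1$ and $\nabla\phi_u=\theta\nabla h-\nabla y_0/y_0$. By (7),
$$\|\nabla\phi_u\|^2=(\theta h-1)^2+\theta^2\|u\|^2-(\theta/2-1/y_0)^2.$$
This gives both upper bounds.

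Now let $\|u\|=1$. If $\|y\|\ge\frac14$, the last square is at most $\frac{16}{17}$. Otherwise $\frac14<h<1$, so $\theta>\frac8{17}$ and the last square is at most $(\frac{13}{17})^2$. This proves the first item.

For the second, note that $(\ln y_0)''\le1$, and that $h'^2\le1+h^2$ by (7). For $h>0$,
$$\big(\ln(1+h^2)\big)''=\frac{2(1-h^2)h'^2}{(1+h^2)^2}+\frac{2h^2}{1+h^2}\ge-2 .$$
For the third, (7) gives
$$\langle\nabla\phi_u,\nabla y_0\rangle=(\theta h-1)y_0-\theta/2+1/y_0\ge\tfrac35-\tfrac12>0.\qquad∎$$

**Lemma 2 (The envelope).** Let $\mu$ attain the maximum in (2), and let $q=q_\mu$. Every point in the support of $\mu$ maximizes
$$\mathcal L(y)=\langle x-q,p(y)\rangle-\tfrac12\|p(y)\|^2-\alpha\phi_u(y)$$
over $\Omega$. The function $G_u$ is 1-smooth, with $\nabla G_u(x)=q$. Moreover,
$$-1\le G_u(x)\le\min\big\{\tfrac12\|x\|^2,\ \tfrac14\|x\|^2+\alpha H\big\},\qquad\|q\|^2\le\min\{H,\ 2(G_u(x)+1)\}.$$

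*Proof.* A maximizer exists by weak compactness. Let $\mathcal J$ be the objective in (2). For every $\mu'$,
$$\mathcal J(\mu')=\mathcal J(\mu)+\int\mathcal L\,d(\mu'-\mu)-\tfrac12\|q_{\mu'}-q\|^2.$$
Perturbing $\mu$ towards point masses shows that $\mathcal L\le\int\mathcal L\,d\mu$ on $\Omega$. This proves the claim about the support, and it gives
$$\mathcal J(\mu')\le\mathcal J(\mu)-\tfrac12\|q_{\mu'}-q\|^2.\tag{8}$$
Adding (8) at two points $x,x'$ gives $\|q-q'\|^2\le\langle x-x',q-q'\rangle$. So $q$ is a 1-Lipschitz choice of subgradient of the convex function $G_u$, and is therefore its gradient.

The point mass at $0$ gives $G_u\ge-1$. The upper bounds on $G_u$ follow from $\frac12\|p\|^2+\alpha\phi_u\ge0$, from $\int\|p\|^2d\mu\ge\|q\|^2$, and from $\phi_u\ge-H$ on $\Omega$. Finally, $\|q\|^2\le H$ by (1), and every 1-smooth function satisfies $\|\nabla G\|^2\le2(G-\inf G)$. ∎

**Lemma 3 (Stationary points are deep).** If $\|u\|=1$ and $\|x/2-\nabla G_u(x)\|\le\alpha/40$, then $\|x-2p(y)\|\le\frac12$ for some $y\in\Omega_u$.

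*Proof.* Take $\mu$ and $q$ from Lemma 2, and put $\eta=x-2q$, so that $\|\eta\|\le\alpha/20$. By (1) and Lemma 2, every point in the support of $\mu$ minimizes over $\Omega$ the function
$$\Psi(y)=\tfrac12\int\ln\cosh\operatorname{dist}(y,z)\,d\mu(z)-\langle\eta,p(y)\rangle+\alpha\phi_u(y).$$
The last two terms together are $1.05\alpha$-Lipschitz.

We first bound the diameter $\delta$ of the support. Suppose $\delta>0$, and join a diametral pair by a unit-speed geodesic $y(t)$, $0\le t\le\delta$. For each $z$ in the support, $\cosh\operatorname{dist}(y(t),z)$ solves $\ell''=\ell$ and is at least $1$ on the whole line. So it equals $C_z\cosh(t-t_z)$ with $C_z\ge1$. We have $0\le t_z\le\delta$, since otherwise $z$ would be farther than $\delta$ from one endpoint.

Minimality of $\Psi$ at the two endpoints gives
$$\int\tanh t_z\,d\mu\le2.1\alpha,\qquad\int\tanh(\delta-t_z)\,d\mu\le2.1\alpha .$$
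By subadditivity, $\tanh\delta\le4.2\alpha$. Hence $\delta\le5\alpha$.

Now let $y$ maximize $\phi_u$ on the support, and suppose $y\notin\Omega_u$. By Lemma 1, a short move along $-\nabla\phi_u(y)/\|\nabla\phi_u(y)\|$ stays in $\Omega$.

For $z\ne y$ in the support, let $b_z$ be the unit tangent vector at $y$ pointing to $z$. Since $\phi_u(z)\le\phi_u(y)$ and $\phi_u''\ge-3$, we have $\langle\nabla\phi_u(y),b_z\rangle\le3\delta/2$. Along our move, the derivative of $\ln\cosh\operatorname{dist}(\cdot,z)$ is therefore at most $15\delta^2/2$. So the derivative of $\Psi$ is at most
$$\tfrac{15}4\delta^2+\frac\alpha{20}-\frac\alpha5\le94\alpha^2-0.15\alpha<0 .$$
This contradicts minimality. Thus $y\in\Omega_u$, and $\|x-2p(y)\|\le\|\eta\|+2\delta\le\frac12$. ∎

**Lemma 4 (A query tests few directions).** There is a measurable choice of subspace $W(x)\subset\mathbb R^d$, depending only on $x$, with $\dim W(x)\le7\|x\|^2$ and the following property. If $\|u\|,\|u'\|\le2$ and $u-u'\perp W(x)$, then
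$$|G_u(x)-G_{u'}(x)|\le\|u-u'\|,\qquad\|\nabla G_u(x)-\nabla G_{u'}(x)\|^2\le\|u-u'\| .$$

*Proof.* For a subspace $W$ and a point $y$, let $y^W$ be the point with $\overline{y^W}=Q_W\bar y$. It lies in $\Omega$ whenever $y$ does. The vector $p(y^W)$ is the orthogonal projection of $p(y)$ onto $\bigoplus_iW^{\otimes i}$. Put $\nu_W(y)=p(y)-p(y^W)$ and $\delta=\operatorname{dist}(y,y^W)$. By (1),
$$\|\nu_W(y)\|^2=\ln\cosh\delta,\qquad\sinh\delta=\|Q_{W^\perp}y\|.$$
Call $y$ *new for $W$* if $\sinh\delta>11$ and $\langle x,\nu_W(y)\rangle>\frac14\|\nu_W(y)\|^2$. Starting from $W=\{0\}$, repeatedly add to $W$ the first rational point that is new.

The vectors $\nu_W(y)$ produced in successive rounds are mutually orthogonal. The squared component of $x$ along each exceeds $(\ln11)/16>\frac17$. So the process stops after at most $7\|x\|^2$ rounds. Let $W=W(x)$ be the result. Being new is an open condition, so no point of $\mathbb R^d$ is new for $W$.

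Let $y$ lie in the support of a maximizer of (2), for any $\|u\|\le2$. Lemmas 1 and 2, applied to $y$ and $y^W$, give
$$\langle x-q,\nu_W(y)\rangle\ge\tfrac12\|\nu_W(y)\|^2-2\alpha\delta .$$
For every $z$, we also have
$$\langle p(z),\nu_W(y)\rangle=\tfrac12\ln\frac{1-\langle\bar z,Q_W\bar y\rangle}{1-\langle\bar z,\bar y\rangle}\ge-\tfrac12\ln2,$$
because the reflection $2Q_W\bar y-\bar y$ has norm less than $1$. Integrating over $z$ and adding gives
$$\langle x,\nu_W(y)\rangle\ge\tfrac12\ln\cosh\delta-2\alpha\delta-\tfrac12\ln2 .$$
If $\sinh\delta>11$, then $\delta>3$, and the right side exceeds $\frac14\ln\cosh\delta$ since $\ln\cosh\delta\ge\delta-\ln2$. The point $y$ would then be new. Hence $\|Q_{W^\perp}y\|\le11$.

On the supports of the maximizers for $u$ and for $u'$, it follows that
$$|\phi_u(y)-\phi_{u'}(y)|\le|\langle u-u',y\rangle|\le11\|u-u'\|.$$
Insert each maximizer into the other objective. This bounds the difference of the values by $11\alpha\|u-u'\|$. Adding the two instances of (8) bounds the squared difference of the gradients by $22\alpha\|u-u'\|$. ∎

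**Lemma 5 (Bump functions).** There is an absolute constant $C_0$ such that every compact $A\subset\mathcal H$ admits a $C_0$-Lipschitz, $C_0$-smooth function $\chi:\mathcal H\to[0,1]$ that equals $1$ within distance $\frac12$ of $A$ and vanishes at distance at least $1$ from $A$.

*Proof.* If $A$ is empty, take $\chi=0$. Otherwise, for a probability measure $\mu$ on $A$, let $q_\mu$ be its mean, and define
$$V(x)=\min_\mu\Big\{\tfrac14\|x-q_\mu\|^2+\tfrac14\int\|x-z\|^2d\mu(z)\Big\}.$$
If $\delta$ is the distance from $x$ to $A$, then $\delta^2/4\le V(x)\le\delta^2/2$. Expanding the squares gives
$$V(x)=\tfrac12\|x\|^2-\max_\mu\Big\{\langle x,q_\mu\rangle-\tfrac14\|q_\mu\|^2-\tfrac14\int\|z\|^2d\mu\Big\}.$$
As in Lemma 2, the optimal $q_\mu$ is 2-Lipschitz in $x$, and $\nabla V=x-q_\mu$. Thus $V$ is 3-smooth and $\|\nabla V\|^2\le4V$. Take $\chi=\beta(V)$, with $\beta$ as in Step 2. ∎
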